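# LAYERWIDTH AND DIRECTED BANDWIDTH: Obstructions Need Only One Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the directed acyclic graphs (DAGs) of bounded directed bandwidth, and with them the causal diagrams of bounded layerwidth. Our main theorem bounds the directed bandwidth of a DAG by a function of the largest directed bandwidth among its subgraphs with at most one undirected cycle. This is the directed counterpart of the subtree theorem of Chudnovsky, Lokshtanov and Nevo. It follows that large layerwidth has only two sources: many variables are locked into a single block, or contracting the locked groups leaves an obstruction with at most one cycle. Finally, we show that the theorem fails if one tests only trees, or only trees and cycles.

## 1 INTRODUCTION

Eiter and Lukasiewicz [5] showed that Halpern and Pearl's causes and explanations can be decided in polynomial time, over bounded domains, when the causal diagram comes with a *layer decomposition* of bounded width. Hopkins [7] named the least such width the *layerwidth* and proved that deciding it is NP-complete. He also showed that bounded layerwidth implies bounded treewidth and bounded directed bandwidth, and that neither converse holds. His two examples of small treewidth and large layerwidth are a star, and a directed path with an extra arc from its first node to its last.

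This leaves a structural question. What must a DAG contain if it has no narrow decomposition? Hopkins's examples are a tree and a cycle. Are ever more complicated obstructions needed as the width grows?

For undirected bandwidth, Chung and Seymour [3] asked in 1989 whether subtrees are the only obstructions. Chudnovsky, Lokshtanov and Nevo [2] recently proved that they are. For DAGs the same statement is false, by Hopkins's second example. The undirected proof also relies on folding the line, which reverses arcs. Directed bandwidth is known to be hard to compute even on trees [6, 1], but we know of no obstruction theorem for it.

In this paper, we prove that a single cycle is always enough. We begin by stating the theorem and deriving its consequence for layerwidth. We then develop tools that replace folding by pointwise maxima and minima of layouts, and use them in an induction over chains of simpler graphs. Finally, we show that the family of obstructions cannot be reduced to trees and cycles.

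We use the theorem of [2] as a starting point. We also borrow from [2] the plan of arranging a graph as a chain of simpler pieces and choosing a tree piece by piece.

## 2 LAYER DECOMPOSITIONS AND DIRECTED BANDWIDTH

The *directed bandwidth* $\mathrm{dbw}(G)$ of a DAG $G$ is the least $b$ such that some topological order puts the ends of every arc at most $b$ positions apart. Allowing arbitrary orders gives the undirected bandwidth. Let $\mathrm{uni}(G)$ be the largest directed bandwidth of a connected subgraph of $G$ whose underlying undirected graph has at most one cycle. Subgraphs need not be induced.

**Theorem 1** *There is a function $\Phi$ such that every DAG $G$ satisfies*
$$\mathrm{uni}(G)\le \mathrm{dbw}(G)\le \Phi(\mathrm{uni}(G)).$$

We may take $\Phi\ge1$. The proof occupies Sections 3 to 5.

A *layer decomposition* [5, 7] partitions the nodes into blocks $T^0,\dots,T^m$ with interfaces $S^i\subseteq T^i$, subject to three conditions (sets with an index out of range are empty):

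- No arc joins $T^0\cup\dots\cup T^{i-1}\cup(T^i\setminus S^i)$ and $T^{i+1}\cup\dots\cup T^m$.
- The children of nodes in $S^i$ lie in $(T^i\setminus S^i)\cup S^{i-1}$.
- The parents of nodes in $S^i$ lie in $T^{i+1}$.

The layerwidth $\mathrm{lw}(G)$ is the least possible size of a largest block. We count every block, including $T^0$.

Add arcs in both directions between any two parents of a common child, and call the strong components of the result the *locked classes*. Let $\lambda(G)$ be the size of the largest class. Let $G^*$ be the DAG obtained from $G$ by contracting every class.

**Theorem 2** *Every DAG $G$ satisfies*
$$\max\{\lambda(G),\ \mathrm{uni}(G^*)/2\}\le \mathrm{lw}(G)\le \lambda(G)\,\Phi(\mathrm{uni}(G^*)).$$

**Proof** Let $\beta(v)$ be the index of the block containing $v$. The three conditions say exactly that each arc $u\to v$ has $\beta(u)=\beta(v)+1$ if $v$ is in an interface, and $\beta(u)=\beta(v)$ otherwise (compare [7, Theorem 8]). Hence, up to deleting empty blocks, an integer function $\beta$ comes from a decomposition if and only if it falls by 0 or 1 along each arc and agrees on any two parents of a common child. Equivalently, it is constant on locked classes and falls by 0 or 1 along each arc of $G^*$.

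Thus $\lambda(G)\le\mathrm{lw}(G)$. Sorting $G^*$ by decreasing $\beta$, with ties broken topologically, gives $\mathrm{dbw}(G^*)\le2\,\mathrm{lw}(G)-1$. Conversely, cut a topological order of $G^*$ of bandwidth at most $b$ into groups of $b$ consecutive classes. This gives a decomposition of width at most $\lambda(G)b$. Now apply Theorem 1. ∎

The only outside result in our proof is the following.

**Theorem 3** ([2, Theorem 1.1]) *If every subtree of an undirected graph has bandwidth less than $k$, then the graph has bandwidth at most $(10^{85}k^{28})^{4^k}$.*

## 3 NETWORKS, LAYOUTS AND DROPS

It is convenient to work continuously. A *network* is a finite directed graph whose arcs are segments of positive length. A *subnetwork* is a finite union of closed subsegments and points. We write $|Y|$ for the total length of $Y$, and $d_Y$ for its path metric. Paths, cycles and connectivity ignore directions.

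A *$K$-layout* is a continuous, piecewise linear real function that has slope in $[1/K,K]$ along the direction of every arc and takes no value more than $K$ times. For such a function, $|f^{-1}(J)|\le K^2|J|$ for every interval $J$. We use the following operations freely:

- Composing a $K$-layout with a piecewise linear function of slopes in $[1/L,L]$ gives a $KL$-layout. In particular, we may translate, stretch and compress.
- The maximum or minimum of $m$ $K$-layouts is an $mK$-layout.
- If $K$-layouts of $m$ subnetworks agree on all overlaps, they form an $mK$-layout of the union.

A network has *ply* at most $\mu$ if it has a continuous real function $x$ that is an isometry on each arc, in either direction, and takes no value more than $\mu$ times. Fix an integer $w$. A network is *admissible* if it has ply at most $w$ and each connected subnetwork with at most one cycle has a $w$-layout. Subnetworks inherit this property.

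Until the proof of Theorem 1, all networks are admissible. "Bounded" means bounded in terms of $w$ and the parameters and families fixed in the statement at hand. A *bounded layout* is a $K$-layout with $K$ bounded.

The function $x$ shows that degrees are at most $2w$, and that a set of diameter $r$ has length at most $wr$. So a ball of radius $r$ has length at most $2wr$. By averaging, for any center $a$, each interval $[r,2r]$ contains a *regular radius*: one whose sphere has at most $4w$ points, each interior to an arc, with $d(a,\cdot)$ strictly monotone near each of them.

Our first tool says that boundary values can be checked two at a time. Its proof is the classical max–min argument from the lattice form of the Stone–Weierstrass theorem.

**Theorem 4** *Let $Z\subseteq Y$ be finite and nonempty, and let $p:Z\to\mathbb R$. Suppose that for all $z,z'\in Z$, some $K$-layout of $Y$ has $f(z')-f(z)\ge p(z')-p(z)$. Then $p$ extends to a $(|Z|+1)^2K$-layout.*

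*The extension can be chosen with values in $[\alpha,\beta]$ if $Y$ also has a $K$-layout with values in $[\alpha,\beta]$ and, for each $z$, two $K$-layouts taking the value $p(z)$ at $z$, one everywhere at least $\alpha$ and one everywhere at most $\beta$.*

**Proof** Translate the layout for $(z,z')$ to take the value $p(z)$ at $z$, and let $g_z$ be the maximum over $z'$. Then $g_z\ge p$ on $Z$, with equality at $z$, so $\min_z g_z$ extends $p$. For the second claim, include in the maximum $g_z$ the layout for $z$ that is at least $\alpha$. Include in the minimum one further term, the maximum of all the given layouts that are at most $\beta$. ∎

Next, two distant points at nearly the same level can be pulled apart.

**Theorem 5** *Let $f$ be a $K$-layout of a connected network $Y$, and let $\delta=d_Y(s,t)/(8K^2)$. If $f(t)-f(s)>-\delta$, then $Y$ has a $3K$-layout $g$ with $g(t)-g(s)\ge\delta$.*

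**Proof** We may assume $|f(t)-f(s)|<\delta$. Let $J=[f(t)-3\delta,f(t)+3\delta]$. The component $C$ of $f^{-1}(J)$ containing $t$ has length at most $6\delta K^2<d_Y(s,t)$, so it misses $s$. On $C$, compose $f$ with the two-piece linear map that fixes the ends of $J$ and raises its midpoint by $2\delta$. ∎

A *$k$-drop from $s$ to $t$* is a subtree containing $s$ and $t$ in which every $k$-layout has $f(t)<f(s)$. Its *spine* is its path from $s$ to $t$. By Theorem 5, every $k$-layout of a $3k$-drop with spine $P$ satisfies
$$f(s)-f(t)\ge |P|/(8k^2).\tag{1}$$

A drop with a high threshold must fall along every substantial part of its spine. Otherwise we could stretch a rising part until it dominates.

**Theorem 6** *For all $k,m$ and $\varepsilon>0$ there is $\kappa$ with the following property. Let $T$ be a $\kappa$-drop with spine $P$. Let $T'$ be a subtree with at most $m$ boundary points in $T$, such that $T'\cap P$ is a subpath of length at least $\varepsilon|P|$, running forward from $u$ to $v$. Then $T'$ is a $k$-drop from $u$ to $v$.*

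**Proof** If not, Theorem 5 and stretching give a bounded layout of $T'$ with $f(v)-f(u)\ge w|P|$. At most $2wm$ subtrees hang from $T'$. Extend $f$ to them by translated $w$-layouts. The rest of $P$ loses at most $w|P|$, so we obtain a bounded layout of $T$ that does not fall from one end of $P$ to the other. This is impossible for large $\kappa$. ∎

We call this *trimming*. One way to trim is to cut at regular spheres. Another is to take a *tube* of radius $\sigma$ around a subpath $Q\subseteq P$. To do so, choose by averaging a depth $\sigma'\in[\sigma/2,\sigma]$ such that at most $2w(|P|+2\sigma)/\sigma$ points of $T$ are at tree distance $\sigma'$ from $P$. Keep the points within that depth whose nearest point of $P$ lies in $Q$. Theorem 6 applies whenever $|Q|$ and $\sigma$ are at least a fixed fraction of $|P|$.

Different drops may intersect in complicated ways. They can nevertheless be concatenated when the network containing them has a bounded layout.

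**Theorem 7** *For all $k,K,m$ there are $\varepsilon>0$ and $\kappa\ge K$ with the following property. Let $Y$ have a $K$-layout. Let $W$ be a walk of length $r>0$ from $s$ to $t$, made of at most $m$ pieces. Suppose each piece either has length at most $\varepsilon r$, or runs forward along the spine of a $\kappa$-drop in $Y$ whose spine has length at most $2r$. Then $Y$ has a subtree containing $s,t$ in which every $k$-layout $g$ has $g(s)-g(t)\ge r/(16k^2)$.*

**Proof** Put $\sigma=\varepsilon r$ and $R=9K^3(m+4)\sigma$, with $\varepsilon$ so small that $3mR\le r/(40k^3)$. Cut each piece longer than $\sigma$, at interior points of arcs, into *steps* with lengths in $[\sigma/2,\sigma]$. For large $\kappa$, the tube of radius $\sigma$ around each step is a $3\max(k,K)$-drop.

Consider two positions at least $R$ apart along $W$. By (1), the given $K$-layout falls between them by at least
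$$\frac{R-(m+2)\sigma}{8K^2}-K(m+2)\sigma>2K\sigma .$$
So their distance in $Y$ exceeds $2\sigma$.

Call a step *clean* if it is at least $R$ along $W$ from both ends of its piece. Let $U$ be the union of $W$ and the tubes of the clean steps. Each point of $U$ is within $\sigma$ of the position on $W$ from which it hangs. Thus two such points can coincide only if their positions are less than $R$ apart. If one position lies in a clean step, or a clean step lies between them, both positions belong to the same piece. That piece and its tubes lie in a tree, so there is no such coincidence.

Hence the parts of $U$ before and after a clean tube are disjoint, and they meet the tube only at the two ends of its step. Join $s$, the clean tubes in order, and $t$ by simple paths within the intervening portions of $W$. The result is a tree, and the joining paths have total length at most $3mR$. By (1), every $k$-layout of this tree falls by at least $(r-3mR)/(8k^2)-3mRk\ge r/(16k^2)$. ∎

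## 4 TAME FAMILIES

Our induction needs more than the existence of layouts. It also needs every forced inequality to be witnessed by a tree.

A family of networks is *tame* if for every $k\ge w$ there is $K$ such that, for every connected subnetwork $Y$ of a member and all $s,t\in Y$, at least one of the following holds:

- $Y$ contains a $k$-drop from $s$ to $t$.
- $Y$ has a $K$-layout with $f(t)\ge f(s)$.

Trees form a tame family, and a finite union of tame families is tame. Taking $s=t$ shows that every such $Y$ has a bounded layout. By Theorem 5 and stretching, we also have:

(∗) *Fix a tame family, $k$ and $M$. If $Y$ contains no $k$-drop from $s$ to $t$, then it has a bounded layout with $f(t)-f(s)\ge M\,d_Y(s,t)$.*

In this section we enlarge tame families. We first show that one exceptional level of a layout does no harm.

**Theorem 8** *Suppose each member of a family has a $K$-layout $f$. Suppose that for every $M$, the subnetworks $\{r\le|f|\le Mr\}$, over all members and all $r>0$, form a tame family. Then the family is tame.*

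**Proof** Fix $k,Y,s,t$. We may assume $h=f(s)-f(t)>0$. Take $\varepsilon,\kappa$ from Theorem 7 with $m=4K+2$, and let $\rho=\varepsilon h/(4mK^3)$, where we may assume $\varepsilon\le1$.

The levels $\pm\rho$, $f(s)+h$ and $f(t)-h$ divide the line into at most five closed intervals. Call the components of their preimages in $Y$ *parts*. The *terminals* are $s$, $t$ and the points at these levels. There are at most $m$ terminals and $2m$ parts. A part is *outer* if $f\ge f(s)+h$ or $f\le f(t)-h$ on it, and *inner* if $|f|\le\rho$ on it. The remaining parts lie in a fixed tame family.

For terminals of a common part, write $z\Rightarrow z'$ if the part is inner or outer, or their distance in it is at most $\rho$, or it contains a $\kappa$-drop from $z$ to $z'$. Let $A$ be the set of terminals reachable from $s$.

Suppose $t\notin A$. Prescribe the values $f$ on $A$, and $f+h$ on the other terminals. On an inner or outer part, a translate of $f$ attains them. On any other part, we apply Theorem 4. The layout $f$ serves every pair $(z,z')$ except those with $z\in A$ and $z'\notin A$. Such a pair needs a rise of at most $4h$, has distance more than $\rho$, and has no $\kappa$-drop, so (∗) serves it. Gluing the parts gives a bounded layout in which $s$ and $t$ have equal values.

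Suppose $t\in A$, and take a sequence of fewer than $m$ moves from $s$ to $t$. A move in a non-outer part raises $f$ by at most $2K\rho$, and $2K\rho m<h$. So the sequence can neither reach level $f(s)+h$ nor return to $t$ from level $f(t)-h$. It therefore uses no outer part. Each move follows the spine of a $\kappa$-drop or a path of length at most $2K^2\rho$. The resulting walk has length $r\ge h/K$, so $2K^2\rho\le\varepsilon r$. Theorem 7 gives a $k$-drop from $s$ to $t$. ∎

**Theorem 9** *Fix a tame family $\mathcal C$ and an integer $m$. Consider the networks having a set $O$ of at most $m$ points, each interior to an arc or of degree at most one, such that every connected subnetwork avoiding $O$ is contained in a member of $\mathcal C$. These networks form a tame family.*

**Proof** We use induction on $m$. Let $X$ be such a network, connected and not a point, and let $o\in O$. The subnetworks avoiding $o$ form a tame family by induction. It suffices to find a bounded layout of $X$, since we can translate it to vanish at $o$ and apply Theorem 8.

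Remove a short, relatively open segment $e$ around $o$. If $e$ lies on no cycle, lay out $e$ and the at most two remaining components, and translate them to match.

Otherwise let $e$ run from $u$ to $v$, and choose it so short that $d_{X-e}(u,v)>8w^3|e|$. A $3w$-drop in $X-e$ between $u$ and $v$, in either direction, would form with $e$ a subnetwork with one cycle. By (1), this subnetwork would have no $w$-layout. So there is no such drop. By (∗) and Theorem 4, $X-e$ has a bounded layout with $f(v)-f(u)=|e|$, and it extends over $e$. ∎

We now study a connected network $X$ around a point $a$, one scale at a time. For each $j\in\mathbb Z$ choose a regular radius $r_j\in[4^j,2\cdot4^j]$, and put
$$X[i,j]=\{v: r_i\le d_X(a,v)\le r_j\}.$$
Fix an integer $c\ge1$ and a threshold $\kappa$. A *descent of scale $j$* is a $\kappa$-drop inside $X[j-c,j+1]$ from a point at distance $r_{j-c}$ (its *base*) to a point of $X[j,j+1]$ (its *tip*). An *ascent* is such a drop from tip to base. Either has a spine of length at least $4^j/2$.

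Descents are the only reason that a layout must go below $a$.

**Theorem 10** *Suppose all the annuli $X[j-c,j+1]$ lie in a fixed tame family.*

*(a) Let $Y$ be a union of components of $X[i-c,l+1]$ containing no descent with scale in $[i,l]$. Then $Y\cap X[i,l+1]$ has a bounded layout $F$ with $d_X(a,\cdot)/8\le F\le4^{c+2}d_X(a,\cdot)$.*

*(b) If $X$ has a bounded layout and no descent of scale at least $i$, then it has a bounded layout $F$ with $F\ge F(a)-4^i$ everywhere.*

*The mirror statements hold for ascents.*

**Proof** (a) For $j\in[i,l]$, let $A_j=Y\cap X[j-c,j+1]$, and call $Y\cap X[j,j+1]$ *ring $j$*. We skip empty rings. Every component of $A_j$ reaches its inner sphere along a geodesic, so there are at most $4w$ components.

Take $u$ on that sphere and $v$ in ring $j$. There is a layout $f_{u,v}$ of $A_j$ with $f_{u,v}(u)=0$ and $f_{u,v}(v)\ge2\cdot4^j$. This follows from (∗), or by translation if $u$ and $v$ lie in different components. All these are $L$-layouts for one bounded $L$.

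Choose a maximal set $N$ in ring $j$ whose points are more than $4^j/L$ apart in $A_j$. It has bounded size, since $|A_j|\le16w4^j$. Put $g_j=\min_u\max_{v\in N}f_{u,v}$. Then $g_j\le0$ on the inner sphere, $g_j\ge4^j$ on ring $j$, and $g_j\le Lr_{j+1}$ everywhere. By compressing the values above $4^j$, we arrange that $g_j\le2\cdot4^j$.

On the rings, let $F$ be the maximum of those $g_j$ that are defined. This is continuous, because $g_j$ is strictly dominated where its domain ends inside that of $F$. At the inner sphere, $g_j\le0<F$. At the outer sphere, $g_j\le2\cdot4^j<g_{j+1}$. On ring $j$, at most $c+3$ functions are defined and $4^j\le F\le4^{j+c+2}$. So each value occurs in boundedly many rings, and $F$ is as required.

(b) Use all scales $j\ge i$. Include in the maximum a bounded layout of the ball of radius $r_i$, compressed to take values in $(0,4^i)$. The same reasoning gives a bounded layout of $X$ with $F>0$ and $F(a)<4^i$.

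For the mirror statements, reverse all arcs and negate all layouts. ∎

Ascents and descents cannot compete at many different scales, because a tree would then have no $w$-layout. This gives our last way of enlarging a tame family.

**Theorem 11** *Consider a family of connected networks, each with a chosen point $a$. Suppose that for every $M$, the annuli $\{r\le d(a,\cdot)\le Mr\}$, over all members and all $r>0$, form a tame family. Then the family is tame.*

**Proof** Take $\kappa=3w$ and $4^c>64w^4$. A *conflict* is a component of some $X[i-c,l+1]$ containing both an ascent and a descent with scales in $[i,l]$. Its *range* is the integer interval $[i-c,l+1]$.

We claim that there are no $(w+1)(4w+1)$ conflicts with disjoint ranges. Suppose there are, and divide them into $w+1$ consecutive groups of $4w+1$. We grow a tree from $a$, treating the groups in outward order.

Let $\Sigma$ be the innermost sphere of a group. For each of its conflicts, take a geodesic from $a$ to the base of its descent. Two of these pass through the same point of $\Sigma$. Let $U$ be the ascent of the earlier of these two conflicts, and let $D$ be the descent of the later one.

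Attach $U$ by following a geodesic from its base toward $a$ until it first meets the current tree. Next, start at the base of $D$, follow its geodesic to $\Sigma$, follow the other geodesic outward, and continue within the earlier conflict to $U$. Attach $D$ along a simple path within this route, stopping when it first meets the current tree. The route never goes inside $\Sigma$. So the tree path between the tips of $U$ and $D$ stays in the annulus of the group.

Let $g$ be a $w$-layout of the final tree. If $U$ or $D$ has scale $j$, the tree path from $a$ to its base stays in the ball of radius $r_{j-c}$. Hence $g$ changes along this path by at most $4w^2\,4^{j-c}$. This is less than the change $4^j/(16w^2)$ that (1) forces between base and tip. Thus the tip of $U$ lies above $g(a)$ and the tip of $D$ lies below it. So $g$ takes the value $g(a)$ in each of $w+1$ disjoint annuli. This contradiction proves the claim.

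By the usual greedy argument for intervals, a set $B$ of boundedly many integers meets the range of every conflict. Add to $B$ one index whose ball is a tree and one whose ball is all of $X$.

Let $b<b'$ be consecutive in $B$, with $b'-b>c+2$. Each component of $X[b+1,b'-1]$ lacks either ascents or descents with scales in $[b+c+1,b'-2]$. Theorem 10(a) gives its intersection with $X[b+c+1,b'-1]$ a bounded layout $F$, with $|F|$ within a bounded factor of $d(a,\cdot)$. By Theorem 8, these intersections form a tame family.

The rest of $X$ is covered by a central tree and the annuli $X[b-1,b+c+1]$ for $b\in B$. Apply Theorem 9 to the points on the boundary spheres of these annuli. ∎

## 5 CHAINS

So far, each gluing has involved boundedly many parts or a single center. We now glue an arbitrarily long sequence of parts.

Fix $k\ge w$. Choose an integer $q$ with $\eta=4^{-q}\le1/(1000wk^3)$, and put $c=4q$ and $\Lambda=2/\eta$. It is important that $\Lambda$ depends only on $k$ and $w$.

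A *chain* is a union $X=V_1\cup\dots\cup V_n$ of connected subnetworks, called *links*, in which only consecutive links meet. Each *cut* $S_i=V_i\cap V_{i+1}$ consists of between 1 and $w$ points. Each of these is interior to an arc and has one side in each link. We choose $a_i\in S_i$, and end points $a_0\in V_1$ and $a_n\in V_n$. Put $S_0=\{a_0\}$, $S_n=\{a_n\}$ and $y_i=d_{V_i}(a_{i-1},a_i)$.

The chain is *$\Lambda$-thin* if:

- For $0<i<n$, the cut $S_i$ has diameter at most $\theta_i$ in both of its links, where $0<\theta_i\le\min(y_i,y_{i+1})/\Lambda$.
- For $1<i<n$, we have $|V_i|\le2wy_i$.

We will represent each link by a tree. The tree records which way the link must be crossed, and how far the link must extend above and below each of its ends.

**Theorem 12** *Let $X$ be a $\Lambda$-thin chain with $n\ge2$, in which every $V_i\cup V_{i+1}$ lies in a fixed tame family.*

*(a) $X$ has a subtree $T$ containing $a_0,a_n$ such that every $k$-layout of $T$ agrees at $a_0$ and $a_n$ with a bounded layout of $X$.*

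*(b) Every bounded layout of $V_1\cup V_2$ agrees on $S_1$ with a bounded layout of $X$.*

**Proof** Choose a bounded $K$ such that every $V_i\cup V_{i+1}$ has a $K$-layout. Choose $\kappa\ge3K$ large enough, in terms of $k,w,K$, for the trimmings below. In a link $V=V_i$, write $a=a_{i-1}$, $b=a_i$ and $y=y_i$. Take balls of $V$ around $a$ and $b$ with regular radii in $[\eta y,2\eta y]$. These *end balls* contain the cuts in their interiors.

*Step 1: a link is forced in at most one direction.* A *crossing* is a $\kappa$-drop in $V$ from a point of one cut to a point of the other. Applying (1) to the $K$-layout shows that its spine has length at most $16K^3y$. So we can trim it to a drop that avoids the open end balls and runs from one sphere to the other. The new spine has length at least $y/2$, and we can keep the new threshold as large as we need.

Suppose there are crossings in both directions. Trim them in this way, and let their spines be $P_1,P_2$. Take $\varepsilon$ from Theorem 7 with $m=3$, and replace each drop by a tube of radius $\sigma=\varepsilon(|P_1|+|P_2|)/4$ around its spine.

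If the tubes are disjoint, join their ends through the two open balls by paths of length at most $4\eta y$. The result has one cycle. It has no $k$-layout, because (1) forces a total fall of at least $y/(8k^2)>8k\eta y$. This contradicts admissibility.

If the tubes meet, their union contains a path of length at most $2\sigma$ between $P_1$ and $P_2$. Following one spine up to this path and then finishing along the other gives two walks, each with both ends on the same sphere. The longer has length $r\ge(|P_1|+|P_2|)/2\ge y/2$. Apply Theorem 7 in the union of the tubes. It gives a tree that forces a fall of at least $y/(32k^2)>4k\eta y$ between two points of one sphere. Joining them through the ball contradicts admissibility again.

*Step 2: the tree.* Suppose $1<i<n$. Consider ascents and descents of $V$ around $a$, with parameters $c$ and $\kappa$. Ignore scales $j$ with $4^{j-c}\le\theta_{i-1}$. Among the rest, take a descent of largest scale and an ascent of largest scale, where these exist.

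If their scales are $j\le j'$, trim them respectively to $3k$-drops across the disjoint annuli
$$V[j-c,\ j-c+q]\quad\text{and}\quad V[j'-c+q+1,\ j'-c+2q+1].$$
If there is only one, use the first annulus. Trimming is permitted because an original spine of scale $j$ has length at most $16w4^j$. Since $4^{j'}\le2wy$, these annuli lie within distance $16w\eta^2y<\eta y$ of $a$.

Attach the trimmed drops to $a$ in outward order, each by a geodesic stopped when it first meets the current tree. For a drop across $V[h,h+q]$, the tree path from $a$ to its inner end has length at most $4w4^h$. So in any $k$-layout, its outer end lies above or below $a$, as appropriate, by at least
$$4^{h+q}/(16k^2)-4wk\,4^h\ge4^h.$$
Thus a selected descent of scale $j$ forces the tree to reach at least $4^{j-c}$ below $a$, and a selected ascent forces the same above $a$.

Build a similar tree at $b$. In $V_1$ and $V_n$, let the two end trees be single points.

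If $V$ has a crossing, trim it as in Step 1 and attach its ends to the end trees by geodesics inside the end balls. Every $k$-layout then falls between $a$ and $b$, in the direction of the crossing, by at least
$$y/(16k^2)-8wk\eta y\ge y/(32k^2).$$
If there is no crossing, join the end trees by a shortest path.

Call the result $T_i$. Its path from $a$ to $b$ has length at most a bounded multiple of $y$. The other cut points are leaves of $V$ that lie outside all the trimmed drops, so $T_i$ avoids them. Hence $T=\bigcup_i T_i$ is a tree.

*Step 3: values on the cuts.* Let $g$ be a $k$-layout of $T$. For $0<i<n$, the interval $g(T_i)$ has length at least $y_i/k^2\ge2\theta_i$. Choose $m_i$ within $\theta_i$ of $g(a_i)$ such that $[m_i-\theta_i,m_i+\theta_i]\subseteq g(T_i)$. Let $\varphi_i$ be a bounded layout of $V_i\cup V_{i+1}$, scaled to have slopes at most $1/2$. Prescribe
$$p(z)=m_i+\varphi_i(z)-\varphi_i(a_i)\qquad(z\in S_i),$$
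so that $|p(z)-m_i|\le\theta_i/2$. Put $p=g$ at $a_0$ and $a_n$.

*Step 4: filling in the links.* We apply Theorem 4 to $V_i$ with $Z=S_{i-1}\cup S_i$. Pairs in the same cut are served by $\varphi_{i-1}$ or $\varphi_i$. Let $z,z'$ lie in different cuts. Then $d_V(z,z')\ge y/2$, and $p(z')-p(z)$ is at most a bounded multiple of $y$. If there is no $\kappa$-drop from $z$ to $z'$, then (∗) serves the pair. If there is one, Step 1 shows that $T_i$ contains a trimmed crossing in this direction, so
$$p(z')-p(z)\le-y/(32k^2)+3y/\Lambda\le-y/(64k^2).$$
A sufficiently compressed layout of $V_i$ then serves the pair.

For $1<i<n$, we also confine the values to $I_i=g(T_{i-1}\cup T_i)$. Since $|I_i|\ge y/k^2$ and $|V_i|\le2wy$, a compressed layout of $V_i$ fits in $I_i$.

Let $z\in S_{i-1}$ and $\theta=\theta_{i-1}$. Put $D=\max(\theta,4^{j-c})$, where $j$ is the scale of the selected descent at $a$, or $D=\theta$ if there is none. Steps 2 and 3 give
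$$p(z)-\min I_i\ge\max(\theta/2,\ D-3\theta/2)\ge D/4.$$
Every descent at $a$ has a scale $j$ with $4^j\le4^cD$. By Theorem 10(b), $V_i$ has a bounded layout that never goes more than $4^{c+1}D$ below $a$. As $d_V(a,z)\le D$, a bounded compression makes it go at most $D/4$ below $z$. This is the required layout bounded below. The upper bounds and the other cut are symmetric.

So $p$ extends to a bounded layout of every link, with values in $I_i$ when $1<i<n$. Any value lies in at most $2k$ of the sets $g(T_i)$, and hence in at most $4k$ of the intervals $I_i$. The layouts of the links therefore form a bounded layout of $X$. This proves (a).

For (b), note that $T$ has a $w$-layout. Use a constant multiple of the given layout as $\varphi_1$, and rescale and translate at the end. ∎

It remains to show that every network is a thin chain of simpler ones.

**Theorem 13** *The family of all admissible networks is tame.*

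**Proof** We use induction on the ply $\mu$. Connected networks of ply one are paths. Let $X$ be connected and not a point, with a function $x$ witnessing ply at most $\mu$. Fix $k$, and hence $\Lambda$.

*Slabs.* A component of a band $x^{-1}[\alpha,\beta]$ is *spanning* if it meets both end levels. Every band within the range of $x$ has one. If a band has two, then each of its components has ply at most $\mu-1$, since it is disjoint from a spanning component.

Take as candidate levels $\min x$, $\max x$, and the midpoints between consecutive levels of vertices. The components between consecutive candidates are trees. Starting with $t_0=\min x$, let $t_i$ be the first later candidate for which $x^{-1}[t_{i-1},t_i]$ has exactly one spanning component. If there is none, merge the remaining band into the preceding one, which preserves uniqueness.

We obtain levels $t_0<\dots<t_N=\max x$. Call the bands between consecutive ones *slabs*. Each slab has a unique spanning component. Cutting it at no more than two further levels leaves trees and components of ply at most $\mu-1$. By induction and Theorem 9:

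(†) *For each $m$, the unions of at most $m$ consecutive slabs form a tame family.*

*Choosing the cuts.* We make a greedy selection of Vitali type. Put $\Lambda'=2w\Lambda$ and $\omega_i=t_{i+1}-t_{i-1}$. Accept $t_0$ and $t_N$. Consider the other levels in increasing order of $\omega_i$, and accept $t_i$ if it is at least $\Lambda'\omega_i$ from every level accepted so far. For consecutive accepted levels $\alpha<\beta$, we have:

- $\beta-\alpha\ge\Lambda'\omega_i$ whenever $t_i\in\{\alpha,\beta\}$ and $0<i<N$.
- $\Lambda'\omega_j>\min(t_j-\alpha,\beta-t_j)$ whenever $\alpha<t_j<\beta$.

Let $t_i$ be accepted, with $0<i<N$. Let $C$ be the component of $\{x\le t_i\}$ containing the spanning component of the slab below $t_i$. Let $X^+$ be the component of the closure of $X\setminus C$ containing the spanning component of the slab above. Let $X^-$ be the union of $C$ and the other components.

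Both sides are connected, and they meet in a set $S$ at level $t_i$. Every path across a slab meets its spanning component. It follows that $\{x\le t_{i-1}\}\subseteq X^-$ and $\{x\ge t_{i+1}\}\subseteq X^+$.

Each point of $S$ has a path in $X^-$ to level $t_{i-1}$. Stopped at its first visit to that level, the path stays in the two slabs and meets the lower spanning component. So $S$ lies in a connected part of $X^-$ contained in these two slabs, and has diameter at most $w\omega_i$ there. The same holds in $X^+$.

For consecutive accepted levels $\alpha<\beta$, define a link as the intersection of the upper side at $\alpha$ with the lower side at $\beta$. At an extreme level, take the side to be $X$, and choose the end point of the chain at that level. Each intermediate link is connected, because each of its points is joined within it to the cut at $\alpha$, and that cut is connected within it. Each link has $y\ge\beta-\alpha$ and length at most $2w(\beta-\alpha)$. So the links form a $2\Lambda$-thin chain.

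*The links are tame.* Choose a level $\gamma$ containing no vertex in the middle third of $[\alpha,\beta]$. Let $Y$ be a spanning component of $x^{-1}[\alpha,\gamma]$. Any other component crosses no whole slab, and so lies within two slabs.

Choose $a\in Y$ at level $\alpha$. For $v\in Y$ we have $d_Y(a,v)\ge x(v)-\alpha$. If $x(v)\le t_j$ and $t_{j+1}\le\gamma$, then both $a$ and $v$ reach the spanning component of $x^{-1}[t_j,t_{j+1}]$ within $Y$, without passing above it. Thus $d_Y(a,v)\le w(t_{j+1}-\alpha)$.

Consequently, apart from a constant number of exceptions, the slabs meeting an annulus $\{r\le d_Y(a,\cdot)\le Mr\}$ have their end levels in $[\alpha+r/w,\ \min(\gamma,\alpha+Mr)]$. Each $t_j$ in this interval has $\omega_j\ge r/(2w\Lambda')$. So the number of these slabs is bounded in terms of $M,w,\Lambda'$. By (†) and Theorem 11, the networks $Y$ form a tame family.

The band $x^{-1}[\gamma,\beta]$ is symmetric. A link lies within these two bands and two further slabs. By Theorem 9, the unions of at most six consecutive links therefore lie in a tame family that depends only on $k,w,\mu$.

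*Conclusion.* Suppose $X$ contains no $k$-drop from $s$ to $t$. Number the links so that $s\in V_i$ and $t\in V_j$ with $i\le j$. Let $X'=V_{i-1}\cup\dots\cup V_{j+1}$, omitting links that do not exist. We claim that $X'$ has a bounded layout $F$ with $F(t)\ge F(s)$.

If $j\le i+2$, this follows from tameness. Otherwise merge $V_{i-1},V_i,V_{i+1}$ into a first link with end point $s$, and merge $V_{j-1},V_j,V_{j+1}$ into a last link with end point $t$. The distance across the new first link is at least $y_{i+1}-\theta_i\ge y_{i+1}/2$, and similarly for the last. So this chain is $\Lambda$-thin. The tree of Theorem 12(a) is not a $k$-drop from $s$ to $t$, which proves the claim.

If $i>1$, apply Theorem 12(b) to the chain $V_i,V_{i-1},\dots,V_1$ and the layout $F$ of $V_i\cup V_{i-1}$. This gives a bounded layout of $V_1\cup\dots\cup V_{i-1}$ that agrees with $F$ on $S_{i-1}$. Do the same beyond $V_j$. Gluing both to $F$ on $V_i\cup\dots\cup V_j$ gives a bounded layout of $X$ with $F(t)\ge F(s)$. ∎

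We can now return to DAGs.

**Proof of Theorem 1** The first inequality is immediate. For the second, we may assume $G$ is connected and $k=\mathrm{uni}(G)\ge1$. Degrees are at most $2k$, since stars are subtrees. By Theorem 3, $G$ has an undirected order $x$ of bandwidth at most $b=b(k)$. Give each arc $uv$ the length $|x(u)-x(v)|\in[1,b]$. The resulting network has ply at most $b^2+1$.

Consider a connected subnetwork with at most one cycle. Unless it lies inside one arc, it consists of a connected subgraph $H$ with at most one cycle, together with at most $2k$ pendant partial arcs at each vertex. Interpolate linearly a topological order of $H$ of bandwidth at most $k$, and give the partial arcs slope $1/b$. All slopes lie in $[1/b,k]$, and no value is taken more than $k^2+6k+1$ times. So the network is admissible for $w=\max(b^2+1,\ k^2+6k+1)$.

By Theorem 13, it has a $K$-layout $f$, where $K$ depends only on $k$. Sorting the vertices by $f$ gives a topological order. The values at the ends of an arc differ by at most $bK$. Each vertex has its own incident segment of length $1/2$, on which $f$ changes by at most $K/2$. Hence an interval of length $bK$ contains the values of at most $2(b+1)K^3$ vertices. This bounds $\mathrm{dbw}(G)$. ∎

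## 6 COMPARISON WITH SMALLER FAMILIES OF OBSTRUCTIONS

Trees alone do not suffice in Theorem 1. A directed path on $n$ nodes with an extra arc from first to last has directed bandwidth $n-1$, while its subtrees have directed bandwidth at most 2. One might hope that it is enough to test trees and bare cycles. The next construction shows that it is not. Its hairs at many scales are in the spirit of the Cantor combs of [3, 4].

**Theorem 14** *There are DAGs of arbitrarily large directed bandwidth in which every subtree and every cycle has directed bandwidth at most an absolute constant.*

**Proof** Fix $m\ge2$, let $M=5m^5$, and give all arcs length one. A *zigzag* is a path whose arcs point alternately forward and backward. Let $Q_0$ be a zigzag of length $p_0=2$.

To form $Q_j$, concatenate $M^2$ copies of $Q_{j-1}$, followed by a *bare* zigzag of length $h_j=Mp_{j-1}$. At the *junction* where the bare zigzag starts, attach a *hair*: a directed path of length $h_j$ that ends there. The *backbone* of $Q_j$ is a zigzag of length $p_j=M^2p_{j-1}+h_j$. Let $G$ consist of $M$ concatenated copies of $Q_m$, together with a directed path of length $Mp_m$ from the first backbone vertex to the last.

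The only cycle consists of a zigzag and a directed path of equal length, so it has constant directed bandwidth. To lay out the backbone with its hairs, let the backbone rise by 1 on forward arcs and fall by 3 on backward arcs, and give the hairs slope 1. Each hair then lies alongside its own bare zigzag, so this is an $O(1)$-layout. A subtree of $G$ consists of at most three connected parts, each within this tree or within the directed path. Translating their layouts to match and sorting the vertices gives constant directed bandwidth.

Now suppose $G$ has a $K$-layout $f$ with $K<m$. Say that a forward backbone subpath *climbs* an interval $J$ if it starts at the bottom of $J$, ends at the top, and stays in $J$. We claim that if such a subpath lies in a run of copies of $Q_j$ and has length $\ell\ge Mp_j/K^2$, then some value in $J$ is taken by $j$ hairs of levels at most $j$.

This is trivial for $j=0$. For $j>0$, some level-$j$ junction $v$ on the subpath is more than $2Kh_j$ above the start and above all earlier level-$j$ junctions. Otherwise the total rise would be at most
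$$2Kh_j(\ell/p_j+1)+Kp_j\le5K^3\ell/M<\ell/K^2\le|J|.$$
The hair at $v$ covers $J'=[f(v)-h_j/K,\ f(v)]\subseteq J$, and no earlier level-$j$ bare zigzag on the subpath reaches $J'$. So the first climb of $J'$ lies in a run of copies of $Q_{j-1}$. Its length is at least $h_j/K^2=Mp_{j-1}/K^2$, and the claim follows by induction.

The directed path forces the backbone to rise by at least $Mp_m/K$. So the claim applies with $j=m$, contradicting $K<m$. A topological order of bandwidth $k$ gives a $(k^2+1)$-layout, and therefore $\mathrm{dbw}(G)\ge\sqrt{m-1}$. ∎

## 7 DISCUSSION

We have shown that large directed bandwidth is always witnessed by a tree, or by a single cycle with trees attached. Together with the size of the locked classes, this determines which classes of causal diagrams have layer decompositions of bounded width.

The result is qualitative. The proof gives a computable function $\Phi$, but its induction is deeply nested and we have not estimated its growth. The true growth of $\Phi$ remains to be determined. It would also be useful to find the obstruction efficiently, so that a decomposition algorithm that fails could point to the part of the causal model responsible.
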